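# How Many Modules Survive Joint MAP Shrinkage?

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular meta-learning gives each module a shrinkage variance that controls how far it adapts. The joint density of parameters and variances has no global maximum, but with one module it has a non-degenerate local maximum once the signal-to-noise ratio exceeds 3. We ask how many coupled modules can keep a positive variance at a local maximum. Suppose the modules act through $N\ge2$ linear predictions per task. If tasks share their inputs, the largest possible number is exactly $2N-2$, no matter how many tasks are added. With independent Gaussian inputs and subexponentially many tasks and modules, a bound of $(2+o(1))N$ holds for all labels at once, and we find the exact survival threshold in the well-specified model. The same argument bounds the support of every local minimizer under a group $\ell^p$ penalty, $p<1$, by $N+(N-1)/(1-p)$. This gives linear width bounds for multi-output networks, where dimension counting gives quadratic ones.

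## 1 Introduction

A modular meta-learner must decide which parts of a model to adapt to each task. Chen et al. [1] make this decision by learning a Gaussian prior with one variance $\sigma_m^2$ per module. The cheapest way to learn it is joint MAP, which maximizes the joint density over the task parameters and the prior together. They reject this method because the density diverges as $\sigma_m\to0$. However, their analysis of one scalar module with $N$ observations per task also finds a local maximum with $\sigma>0$. In the limit of many tasks, it exists when $N\sigma_{\rm True}^2>3$.

This suggests that, with enough tasks and a strong signal, well-initialized joint MAP could keep every module that varies across tasks. We show that it cannot. At a local maximum, each surviving module must have leverage above one half, and the leverages in a task sum to at most $N$. The number of survivors is therefore limited by the size of a single task, even when the pooled data identify every variance.

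We prove this limit for shared inputs and for independent Gaussian inputs, and show on two synthetic domains that both bounds are sharp. The results extend to the nonconvex group penalties of joint sparse recovery [2] and to neural network layers. With many outputs, the known width bounds are quadratic in $N$ [3, 4], and quadratic width can be necessary under weight decay [3]. Any group exponent below one makes the bound linear, at every local minimum. Appendix A reviews earlier work.

## 2 Joint MAP in the hierarchical Bayes model

There are $T$ tasks and $M$ modules. The parameters of module $m$ in task $t$ have prior $\theta_{m,t}\sim\mathcal N(\phi_m,\sigma_m^2I_{D_m})$, and $\phi$ has a flat prior. Task $t$ has an input matrix $X_t=[X_{t,1},\dots,X_{t,M}]$ with $X_{t,m}\in\mathbb R^{N\times D_m}$. Its log-likelihood $\ell_t$ is a $C^2$ function of the predictions $X_t\theta_t$, and need not be concave.

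Collect the deviations of module $m$ in $\Delta_m=(\theta_{m,t}-\phi_m)_{t\le T}\in\mathbb R^{D_m\times T}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Up to a constant, the log-joint density is

$$\ell_{\rm MAP}=\sum_{t=1}^T\ell_t(X_t\theta_t)-\sum_{m=1}^M\left(\frac{\|\Delta_m\|^2}{2\sigma_m^2}+\frac{TD_m}{2}\log\sigma_m^2\right).\tag{1}$$

A nonempty set $S$ of modules **survives** at a point if $\sigma_m>0$ for all $m\in S$ and the point is a local maximum of (1) in the variables $(\theta_{m,1:T},\sigma_m)_{m\in S}$. The other variables are held fixed, and the prior terms of the other modules are dropped.

This definition covers both usual ways of handling the divergence. One may tie collapsed modules to $\phi$ and take $S$ to be the rest. One may instead impose a floor on $\sigma$ and take $S$ to be the modules above the floor, at any local or global maximum.

If $S$ survives, then $\sigma_m^2=\|\Delta_m\|^2/(TD_m)$ on $S$. This value is continuous in $\Delta$, so substituting it into (1) shows that $(\Delta_m)_{m\in S}$ locally minimizes an objective of the form

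$$G_p(\Delta)=f\Big(\big(\textstyle\sum_{m\in S}X_{t,m}\Delta_{m,t}\big)_{t\le T}\Big)+\displaystyle\sum_{m\in S}\lambda_m\,\rho_p(\|\Delta_m\|),\tag{2}$$

with $p=0$, $\rho_0=\log$ and $\lambda_m=TD_m$.

We also allow $\rho_p(x)=x^p/p$ for $0<p<1$, arbitrary weights $\lambda_m>0$, and an arbitrary loss $f:\mathbb R^{N\times T}\to\mathbb R\cup\{+\infty\}$. A *local minimizer with support $S$* is a local minimizer of (2) with finite value and with $\Delta_m\ne0$ for all $m\in S$.

## 3 Counting the surviving modules

Given a local minimizer with support $S$, put

$$s_m=\|\Delta_m\|^{2-p}/\lambda_m,\qquad u_m=\Delta_m/\|\Delta_m\|,\qquad c_p=\frac{1-p}{2-p}.$$

For joint MAP, $s_m=\sigma_m^2$ and $c_0=1/2$. Let $P_t$ be the orthogonal projection onto the row space of $[\sqrt{s_m}X_{t,m}]_{m\in S}$. Its diagonal blocks $(P_t)_{mm}$ are the leverages of the modules. Define the $|S|\times|S|$ matrix

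$$B_{mk}=\sum_{t=1}^T u_{m,t}^\top(P_t)_{mk}\,u_{k,t}.\tag{3}$$

**Lemma 1** (Leverage of survivors)**.** *The matrix $B$ has $1$ as an eigenvalue and satisfies $B\succeq c_pI$. If $f$ is $C^2$ near the minimizer, then $B\succ c_pI$.*

When tasks share their inputs, the trace of $B$ is at most $N$, which gives the first bound.

**Proposition 1** (Shared inputs)**.** *Suppose $X_t=X$ for all $t$, and let $r\le N$ be the rank of the columns of $X$ belonging to $S$. Every local minimizer of (2) with support $S$ satisfies*

$$|S|\le r+\frac{r-1}{1-p}.\tag{4}$$

*The inequality is strict if $f$ is $C^2$ and $|S|\ge2$. In particular, for $N\ge2$, at most $2N-2$ modules survive joint MAP.*

The bound does not depend on the number of tasks, the module sizes or the data. It also applies to every subset of a surviving set. For example, three scalar modules whose features lie in a plane never survive together.

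Treating the output units of a network layer as tasks gives a width bound.

**Corollary 1** (Linear width)**.** *Consider a network trained on $N$ examples, with any loss and any number of outputs.*

1. *Suppose a weight matrix $W$ enters the objective only through its products with the $N$ incoming activation vectors and through the penalty $\lambda\sum_m\|W_{\cdot m}\|^p$, where $\lambda>0$ and $0<p<1$. At every local minimum, $W$ has at most $N+(N-1)/(1-p)$ nonzero columns.*
2. *For the ReLU network $x\mapsto\sum_m b_m(w_m^\top x)_+$ with the group lasso penalty $\lambda\sum_m(\|w_m\|+\|b_m\|)$, every local minimum has at most $3N-2$ nonzero units.*

When inputs differ between tasks, a module could obtain its leverage from just one task. For instance, tasks that observe disjoint sets of modules do not compete at all. With Gaussian inputs, the bound nevertheless persists.

**Proposition 2** (Task-specific inputs)**.** *Let all modules have size $D$, and let the entries of $X_1,\dots,X_T$ be independent standard normals. Fix $p\in[0,1)$ and $\varepsilon,\delta\in(0,1]$, and suppose*

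$$N\ge4\varepsilon^{-2}\big(D+\log(T/\delta)\big)+8\varepsilon^{-3}\log M.\tag{5}$$

*With probability at least $1-\delta$, simultaneously for all $f$, $\lambda$ and $S$, every local minimizer of (2) with support $S$ satisfies*

$$|S|\,D\le(1+2\varepsilon)^3\,\frac{2-p}{1-p}\,N.$$

Thus, when $D+\log(MT)=o(N)$, joint MAP adapts at most $(2+o(1))N$ parameters with probability tending to one. The labels may be chosen after seeing the inputs. Appendices B and C contain the proofs.

## 4 Evaluation on two synthetic domains

We test these bounds on two domains that can be solved analytically. Both use scalar modules, and the likelihood for joint MAP is $y_t\sim\mathcal N(X_t\theta_t,I_N)$. The proofs are in Appendix D.

**Paired modules.** The first domain has $N-1$ pairs of modules. Each task observes the sum within each pair. Its last observation is the total of the differences within pairs.

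**Proposition 3** (Sharpness for shared inputs)**.**

1. *For every $N\ge2$ and $T\ge N+1$, there are shared inputs and responses for which $\ell_{\rm MAP}$ has a local maximum in all its variables with $2N-2$ surviving modules. This remains true under small perturbations of the shared inputs and the responses.*
2. *For every $p\in(0,1)$, the coefficient $(2-p)/(1-p)$ of $r$ in (4) cannot be reduced.*

**Gaussian inputs.** In the second domain the model is correctly specified. Tasks are independent, inputs are standard normal, and $\theta_t\sim\mathcal N(\phi_{\rm True},\sigma^2_{\rm True}I_M)$. Modules outside $S$ are tied to $\phi$.

Write $v_m=\log\sigma_m^2$ for $m\in S$, and let $\Sigma={\rm diag}(\sigma_m^2)$, with zeros outside $S$. Maximizing (1) over the task parameters leaves $-\frac T2F$ plus a constant, where

$$F(\phi,v)=\frac1T\sum_{t=1}^T(y_t-X_t\phi)^\top C_t^{-1}(y_t-X_t\phi)+\sum_{m\in S}v_m,\qquad C_t=I+X_t\Sigma X_t^\top.\tag{6}$$

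The maximizing task parameters are unique and continuous in $(\phi,v)$, so local maxima of (1) correspond to local minima of $F$. As in [1], we study the limit of many tasks, $F_\infty=\mathbb EF$.

**Proposition 4** (Survival threshold)**.** *Let $N\to\infty$ with $M/N\to\gamma<\infty$, $|S|/N\to\alpha\in(0,\gamma]$, and $N\sigma^2_{\rm True}=\omega>0$ fixed. Define*

$$\omega_c(\alpha,\gamma)=\frac{6-\alpha}{(2-\alpha)(1+\gamma-\alpha)}\quad\text{for }\alpha<2,\qquad\omega_c=\infty\quad\text{for }\alpha\ge2.\tag{7}$$

1. *If $\omega<\omega_c$, then $F_\infty$ has no local minimum for large $N$.*
2. *If $\omega>\omega_c$, then $F_\infty$ has a strict local minimum for large $N$. If also $T\ge N^{10}$, then $F$ has a local minimum with probability tending to one.*

The first part excludes local minima with unequal variances as well as symmetric ones. Since $\omega_c$ is strictly increasing in $\alpha<2$, the largest surviving set for $F_\infty$ has $(\alpha_*+o(1))N$ modules, where

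$$\alpha_*=\sup\{\alpha\in(0,\gamma]:\omega_c(\alpha,\gamma)<\omega\},\qquad\sup\emptyset=0.$$

The threshold for all modules to survive is

$$N\sigma_{\rm True}^2=\frac{6-\gamma}{2-\gamma}.$$

It tends to the constant $3$ of [1, Corollary 1] as $\gamma\to0$, and diverges as $\gamma\to2$. Taking $T=N^{10}$ shows that the constant $2$ for joint MAP in Proposition 2 is optimal.

The collapse is not caused by a lack of information. Given its input $x$, a single response has mean $x^\top\phi$ and variance $1+\sum_m\sigma_m^2x_m^2$. The expected log marginal likelihood is therefore uniquely maximized at the true prior for every $M$, even when $N=1$.

## 5 Conclusions

In the settings studied here, joint MAP keeps at most about two modules per observation in a task. A stronger signal or a better initialization does not lift this limit. The same leverage condition gives linear support and width bounds for group $\ell^p$ penalties.

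Our counts require the modules to act through linear predictions. This covers one layer of a network, but not all layers adapting together. It remains to extend Proposition 2 to correlated inputs and the first part of Proposition 4 to finitely many tasks.

## A Related work

Joint modal estimation in hierarchical linear models goes back to Lindley and Smith [5], and O'Hagan [6] compared it with marginal estimation. Nakajima and Sugiyama [7] studied its nontrivial local solutions in matrix factorization. Chen et al. [1] found the threshold for one scalar module. Methods based on the covariance across tasks can identify supports of order $N^2$ from suitable shared inputs [8]. To our knowledge, the number of modules that survive joint MAP had not been determined.

For one task and scalar modules, local minimizers of (2) have at most $N$ nonzero entries [9]. Second-order conditions have also been used to bound the magnitudes of those entries from below [10]. Cotter et al. [2] studied the group penalty for multiple measurement vectors. Nakhleh and Nowak [11] relate global $\ell^p$ minimizers to the sparsest interpolating ReLU networks.

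The closest results for many outputs concern weight decay, which corresponds to $p=1$. Jacot et al. [3] show that width $N(N+1)$ suffices and give an example that needs $N^2/4$. Shenouda et al. [4] show that, with $T$ outputs, some solution has width at most $\min\{N^2,NT\}$. They refine this to a product of input and output ranks.

Such bounds come from rescaling the active units and counting dimensions. For (2) with scalar modules and shared inputs, that argument gives $\min\{NT,N(N+1)/2\}$. Lemma 1 obtains a linear bound by also allowing each $\Delta_m$ to rotate. It weighs the positive curvature of rotation against the negative curvature of rescaling.

Several of our tools are standard. The fact that leverages sum to the rank is used to bound the size of volumetric spanners [12]. The independence in Appendix C is the one behind the factorization of Wilks' statistic into beta variables [13]. Appendix D uses the leave-one-out resolvent method [14], and the second part of Corollary 1 uses the familiar balancing of ReLU units (see [4]).

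## B Shared inputs

*Proof of Lemma 1.* Consider perturbations $\Delta_m+\tau\sqrt{s_m}\,z_m$ for $m\in S$. On the space of all $z=(z_{m,t})$, let $P$ be the orthogonal projection that acts as $P_t$ on task $t$. Define an isometry $V$ from $\mathbb R^S$ into this space by $(Vw)_m=w_mu_m$. Then $B=V^\top PV$.

Put $a_m=\Delta_m/\sqrt{s_m}$. Since $\lambda_m\|\Delta_m\|^{p-2}=1/s_m$, the first and second derivatives of the penalty at $\tau=0$ are

$$\langle a,z\rangle\qquad\text{and}\qquad\|z\|^2-(2-p)\|V^\top z\|^2.\tag{8}$$

The loss depends on $z$ only through $Pz$. Local minimality therefore gives $\langle a,z\rangle=0$ on $\ker P$, so $Pa=a$. Since $a=Vw$ for $w_m=\|a_m\|$, this $w$ is an eigenvector of $B$ with eigenvalue $1$.

Now let $w$ be any unit eigenvector of $B$, with eigenvalue $\nu\in[0,1]$. Take $z=(I-P)Vw$. The loss is constant in this direction, while $\|z\|^2=1-\nu$ and $V^\top z=(1-\nu)w$. By (8),

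$$1-\nu\ge(2-p)(1-\nu)^2.$$

Hence $1-\nu\le1/(2-p)$, which is $\nu\ge c_p$.

If $f$ is $C^2$, there is a finite $L>0$ such that the second derivative of the loss is at most $L\|Pz\|^2$ for every $z$. Thus

$$\langle z,(I+LP)z\rangle\ge(2-p)\|V^\top z\|^2.$$

Put $\eta=L/(1+L)$ and take $z=(I+LP)^{-1}Vw=(I-\eta P)Vw$. This gives $1-\eta\nu\ge(2-p)(1-\eta\nu)^2$, so $\nu\ge c_p/\eta>c_p$. □

*Proof of Proposition 1.* All the $P_t$ equal one projection $P_1$ of rank $r$. Since $\sum_t\|u_{m,t}\|^2=1$,

$$B_{mm}\le\|(P_1)_{mm}\|_{\rm op}\le\operatorname{tr}(P_1)_{mm}.$$

Summing over $m$ and applying Lemma 1 gives

$$1+(|S|-1)c_p\le\operatorname{tr}B\le r,$$

which rearranges to (4). The first inequality is strict if $f$ is $C^2$ and $|S|\ge2$. For $p=0$ it then reads $|S|<2r-1$. □

*Proof of Corollary 1.* For the first part, fix everything except the nonzero columns of $W$. Apply Proposition 1 with $\Delta_m=W_{\cdot m}^\top$ and with $X$ the matrix of incoming activations.

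For the second part, replacing $(w_m,b_m)$ by $(\tau w_m,b_m/\tau)$ with $\tau>0$ preserves the outputs. Hence $\|w_m\|=\|b_m\|$ at a local minimum. Fix the direction $\hat w_m$ of each nonzero unit, and parametrize that unit by

$$w_m=\|\Delta_m\|^{1/2}\hat w_m,\qquad b_m=\Delta_m^\top/\|\Delta_m\|^{1/2}.$$

This map is continuous at $\Delta_m\ne0$. It turns the objective into (2) with $p=1/2$ and $X_{nm}=(\hat w_m^\top x_n)_+$, so (4) gives $3N-2$. □

## C Task-specific inputs

We use two standard facts [15].

- An $n\times D$ standard Gaussian matrix $Z$ with $n\ge D$ has extreme singular values satisfying $\mathbb E\,{\rm sv}_{\max}(Z)\le\sqrt n+\sqrt D$ and $\mathbb E\,{\rm sv}_{\min}(Z)\ge\sqrt n-\sqrt D$.
- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by at least $x\ge0$ with probability at most $e^{-x^2/(2L^2)}$.

*Proof of Proposition 2.* Let $j_0$ be the least integer with

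$$j_0D\ge N+\frac{(1+2\varepsilon)^2N}{1-p},$$

and put $b=\lceil\varepsilon j_0\rceil$ and $k=j_0+b-1$. For a sequence of distinct modules $m_1,\dots,m_k$ and for $j_0\le j\le k$, define

$$W_{t,j}=\sum_{i\le j}X_{t,m_i}X_{t,m_i}^\top,\qquad R_{t,j}=X_{t,m_j}^\top W_{t,j}^{-1}X_{t,m_j}.$$

Almost surely, all these inverses exist.

**Removing the weights.** Suppose some local minimizer has $|S|\ge k$. Order its modules so that $s_{m_1}\ge s_{m_2}\ge\cdots$. Then $\sum_{m\in S}s_mX_{t,m}X_{t,m}^\top\succeq s_{m_j}W_{t,j}$, and so

$$(P_t)_{m_jm_j}=s_{m_j}X_{t,m_j}^\top\Big(\sum_{m\in S}s_mX_{t,m}X_{t,m}^\top\Big)^{-1}X_{t,m_j}\preceq R_{t,j}.$$

Lemma 1 gives $B_{m_jm_j}\ge c_p$. It follows from (3) that

$$\max_{t\le T}\|R_{t,j}\|_{\rm op}\ge c_p\qquad\text{for every }j=j_0,\dots,k.\tag{9}$$

This event involves only the inputs and the sequence of modules.

**Independence.** Fix a sequence and a task, and let $Y_j=[X_{t,m_1},\dots,X_{t,m_j}]$. By right orthogonal invariance, the row space of $Y_j$ is uniformly distributed and independent of $W_{t,j}=Y_jY_j^\top$.

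For $i\le j$, the matrix $R_{t,i}$ depends only on this row space, because it is unchanged when $Y_j$ is multiplied on the left by an invertible matrix. For $i>j$, it depends only on $W_{t,j}$ and the later blocks. Thus $(R_{t,i})_{i\le j}$ is independent of $(R_{t,i})_{i>j}$ for every $j$. Tasks are also independent, so all the $R_{t,j}$ are mutually independent.

**A tail bound.** The matrix $R_{t,j}$ is a $D\times D$ diagonal block of a uniform rank-$N$ projection in $\mathbb R^{jD}$. Its operator norm therefore has the law of

$$\max_{w\ne0}\frac{\|Z_1w\|^2}{\|Z_1w\|^2+\|Z_2w\|^2},$$

where $Z_1$ and $Z_2$ are independent standard Gaussian matrices of sizes $N\times D$ and $(jD-N)\times D$. Since $c_p/(1-c_p)=1-p$, this maximum can reach $c_p$ only if

$${\rm sv}_{\max}(Z_1)-\sqrt{1-p}\;{\rm sv}_{\min}(Z_2)\ge0.$$

The left side is $\sqrt2$-Lipschitz. By the choice of $j_0$ and by (5), its mean is at most

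$$\sqrt N+2\sqrt D-(1+2\varepsilon)\sqrt N\le-\varepsilon\sqrt N.$$

Hence $\Pr(\|R_{t,j}\|_{\rm op}\ge c_p)\le e^{-\varepsilon^2N/4}$.

**Union bound.** There are at most $M^k$ sequences, and $k\le2b/\varepsilon$. The probability that any of them satisfies (9) is at most

$$M^k\big(Te^{-\varepsilon^2N/4}\big)^b\le\big(M^{2/\varepsilon}Te^{-\varepsilon^2N/4}\big)^b\le\delta.$$

Outside this event, $|S|\le k-1\le(1+\varepsilon)j_0-1$. Since $j_0D\le(1+2\varepsilon)^2N/c_p+D$ and $D\le N$,

$$|S|D\le(1+\varepsilon)(1+2\varepsilon)^2N/c_p+\varepsilon D\le(1+2\varepsilon)^3N/c_p.\qquad\square$$

## D Details of the synthetic domains

Both domains use the derivatives of (6). Put

$$a_t=\Sigma^{1/2}X_t^\top C_t^{-1}(y_t-X_t\phi),\qquad K_t=\Sigma^{1/2}X_t^\top C_t^{-1}X_t\Sigma^{1/2}.$$

Differentiating $C_t^{-1}$ gives, for $m,k\in S$,

$$\frac{\partial F}{\partial v_m}=1-\frac1T\sum_ta_{m,t}^2,\qquad\frac{\partial^2F}{\partial v_m\partial v_k}=\frac1T\sum_t\big(2(K_t)_{mk}-\delta_{mk}\big)a_{m,t}a_{k,t}.\tag{10}$$

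### D.1 Paired modules

*Proof of Proposition 3, part 1.* Let $n=N-1$ and index the $2n$ modules by $(i,\pm)$, $i\le n$. In terms of the standard basis of $\mathbb R^{2n}$, define

$$b_i=\frac{e_{i+}+e_{i-}}{\sqrt2},\qquad d_i=\frac{e_{i+}-e_{i-}}{\sqrt2},\qquad d=\frac1{\sqrt n}\sum_id_i.$$

Let $Q$ have the $N$ orthonormal rows $b_1^\top,\dots,b_n^\top,d^\top$, and let $\Pi=Q^\top Q$. With $\beta=n/(2n-1)\in(1/2,1]$, set

$$U=2\beta\sum_ib_ib_i^\top+2n(1-\beta)\,dd^\top.$$

This matrix is positive semidefinite, has unit diagonal, and has range inside that of $\Pi$. The entrywise product of the two matrices is

$$\Pi\circ U=\beta\sum_ib_ib_i^\top+\Big(1-\beta+\frac\beta n\Big)\sum_id_id_i^\top+\frac{1-\beta}{2n}\mathbf 1\mathbf 1^\top=\beta I+\frac{1-\beta}{2n}\mathbf 1\mathbf 1^\top.\tag{11}$$

Since $\operatorname{rank}U\le T-1$, we can choose $a_1,\dots,a_T$ in the range of $\Pi$ with mean zero and $T^{-1}\sum_ta_ta_t^\top=U$. Choose $L$ so large that $\eta=L/(1+L)$ satisfies $2\eta\beta>1$, and set

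$$X=\sqrt L\,Q,\qquad y_t=(1+L)L^{-1/2}Qa_t.$$

The responses have mean zero, so $\phi=0$ minimizes $F$ for every $v$. At $v=0$ we have $C_t=(1+L)I$ and $K_t=\eta\Pi$, and the vectors $a_t$ in (10) are the ones just chosen. The gradient vanishes, and the Hessian $2\eta\,\Pi\circ U-I$ is positive definite by (11). This gives the required local maximum of $\ell_{\rm MAP}$.

After a small perturbation, $X$ still has full row rank. Any $\phi$ with $X\phi=\bar y$ then minimizes $F$ for all $v$. The nondegenerate minimum in $v$ persists by the implicit function theorem. □

*Proof of Proposition 3, part 2.* Choose integers $0<d<T$ with $d/T>c_p$. By the Schur–Horn theorem [16], there is a rank-$d$ orthogonal projection $\Pi_0$ on $\mathbb R^T$ with constant diagonal $d/T$. Let $J=\mathbf 1\mathbf 1^\top/b$ on $\mathbb R^b$, and put

$$\Pi=I_T\otimes J+\Pi_0\otimes(I_b-J).$$

This projection has rank $r=T+d(b-1)$. Let $X$ have $r$ rows spanning its range.

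Take $Tb$ scalar modules with $\lambda_m=1$, and let task $t$ have deviation vector $e_t\otimes\mathbf 1$. Let $f$ be zero at the resulting predictions and $+\infty$ elsewhere. Every $s_m$ equals $1$, and each deviation vector lies in the range of $\Pi$. The first derivative in (8) therefore vanishes in all feasible directions.

The matrix $B$ is block diagonal with blocks $J+(d/T)(I-J)$, so $B\succeq(d/T)I$. For a feasible direction $z\ne0$ we have $Pz=0$, and hence

$$\|V^\top z\|^2\le\|I-B\|_{\rm op}\|z\|^2<\frac{\|z\|^2}{2-p}.$$

By (8), this point is a strict local minimizer with $|S|=Tb$. As $b\to\infty$, the ratio $|S|/r$ tends to $T/d$, which can be arbitrarily close to $1/c_p$. □

### D.2 Gaussian inputs

Translate and rescale the parameters so that $\phi_{\rm True}=0$ and the columns of a task's input matrix are $x_m\sim\mathcal N(0,I/N)$. The prior variances become $s_m=N\sigma_m^2$, and we shift $v$ so that $v_m=\log s_m$. Given $X$, the response has covariance $C_*=I+\omega XX^\top$. Every moment of $\|C_*\|_{\rm op}$ is bounded in $N$. We have

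$$F_\infty=\mathbb E\operatorname{tr}(C^{-1}C_*)+\phi^\top\mathbb E[X^\top C^{-1}X]\,\phi+\sum_{m\in S}v_m.$$

The quadratic form is positive definite, so every local minimum has $\phi=0$. At $\phi=0$, define

$$g_m=\mathbb Ea_m^2,\qquad h_m=\mathbb E[K_{mm}a_m^2],\qquad q=\frac{\mathbb E\operatorname{tr}C^{-1}}N,\qquad\kappa_m=\frac{s_mq}{1+s_mq}.$$

By (10), a local minimum requires $g_m=1$ and $h_m\ge1/2$ for all $m\in S$.

Let $A_m=(C-s_mx_mx_m^\top)^{-1}\preceq I$ and $q_m=x_m^\top A_mx_m$. The Sherman–Morrison formula gives $C^{-1}x_m=A_mx_m/(1+s_mq_m)$, so

$$K_{mm}=\frac{s_mq_m}{1+s_mq_m},\qquad\mathbb E[a_m^2\mid X]=\frac{s_m\,x_m^\top A_mC_*A_mx_m}{(1+s_mq_m)^2}.\tag{12}$$

Given $A_m$, the variable $q_m$ has mean $\operatorname{tr}A_m/N$ and variance at most $2/N$. Also $0\le\operatorname{tr}A_m-\operatorname{tr}C^{-1}\le1$, so the Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}C^{-1})\le M$. Therefore, uniformly over all $s$ and $m$,

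$$\mathbb E(q_m-q)^2=O(1/N).\tag{13}$$

**Lemma 2** (Limiting derivatives)**.** *Fix $\bar s<\infty$, and put $k_j=N^{-1}\sum_m\kappa_m^j$. Uniformly over $s\in[0,\bar s]^M$ and over $m$, the quantity $q$ is bounded away from zero and*

$$q=1-k_1+o(1),\qquad g_m=\kappa_m(1-\kappa_m)\Lambda+o(1),\qquad h_m=\kappa_mg_m+o(1),$$

*where $\Lambda=q\,[1+\omega(1+\gamma-2k_1)]/(1-k_2)$.*

*Proof.* Jensen's inequality gives $q\ge1/(1+\bar sM/N)$. Since $s_m$ is bounded, (13) and Cauchy–Schwarz let us replace $q_m$ by $q$ when taking expectations of the expressions in (12) and of their product. This proves the formula for $h_m$. Together with $\operatorname{tr}K=N-\operatorname{tr}C^{-1}$, it also proves the formula for $q$.

Put $w=\mathbb E\operatorname{tr}C^{-2}/N$ and $w_*=\mathbb E\operatorname{tr}(C^{-2}C_*)/N$. The matrix $A_m(C_*-\omega x_mx_m^\top)A_m$ is independent of $x_m$. It differs from $C^{-1}C_*C^{-1}$ by a matrix of rank at most three and operator norm at most $\|C_*\|_{\rm op}$. Hence

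$$\mathbb E\,x_m^\top A_mC_*A_mx_m=w_*+\omega q^2+o(1),$$

and so

$$g_m=\kappa_m(1-\kappa_m)(w_*/q+\omega q)+o(1).\tag{14}$$

In the same way, $\mathbb E\,x_m^\top C^{-2}x_m=(1-\kappa_m)^2w+o(1)$. Expanding $C_*$ in $\operatorname{tr}(C^{-2}C_*)$ and $C$ in $\operatorname{tr}(C^{-2}C)$ now gives

$$w_*=w\,[1+\omega(\gamma-2k_1+k_2)]+o(1),\qquad q=w\,[1+(k_1-k_2)/q]+o(1).$$

The second equation yields $w=q^2/(1-k_2)+o(1)$, where $1-k_2\ge q-o(1)$. Substituting into (14) finishes the proof. □

*Proof of Proposition 4.* For $0<\kappa<\bar\kappa:=\min\{1,1/\alpha\}$, define

$$\Psi(\kappa)=\frac{1+\omega(1+\gamma-2\alpha\kappa)}{\dfrac1{\kappa(1-\kappa)}+\dfrac\alpha{1-\alpha\kappa}}.$$

Suppose that $s$ stays bounded and that $\kappa_m\to\kappa$ uniformly on $S$. Then Lemma 2 gives $g_m\to\Psi(\kappa)$, because $1-\alpha\kappa^2=(1-\alpha\kappa)+\alpha\kappa(1-\kappa)$.

Now let $\alpha<2$. On $[1/2,\bar\kappa)$, the numerator of $\Psi$ is positive and nonincreasing. The denominator has positive derivative and diverges at $\bar\kappa$. Thus $\Psi'<0$ on this interval and $\Psi\to0$ at its right end. At its left end,

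$$\Psi(1/2)=\frac{1+\omega(1+\gamma-\alpha)}{1+\omega_c(1+\gamma-\alpha)}.\tag{15}$$

**Part 1.** Suppose $F_\infty$ has local minima along a subsequence. We first show that their variances are bounded.

Let $s_{\min}=\min_{m\in S}s_m$, and let $\mu_i$ be the nonzero eigenvalues of $X_SX_S^\top$. The matrices $C-I$ and $X_SX_S^\top$ have the same range, and $C\succeq I+s_{\min}X_SX_S^\top$. Summing $g_m=1$ over $S$ therefore gives

$$|S|=\mathbb E\operatorname{tr}[(C^{-1}-C^{-2})C_*]\le\mathbb E\Big[\|C_*\|_{\rm op}\sum_i\frac1{1+s_{\min}\mu_i}\Big].$$

By the Marchenko–Pastur theorem [14], the empirical law of the nonzero eigenvalues $\mu_i$ converges in probability to a law with no atom at zero. If $s_{\min}\to\infty$ along a subsequence, the right side is $o(N)$, contradicting $\alpha>0$. Hence $s_{\min}$ is bounded.

From (12) and $A_m^2\preceq A_m$, every $m\in S$ satisfies

$$1\le\mathbb E\Big[\|C_*\|_{\rm op}\frac{s_mq_m}{(1+s_mq_m)^2}\Big].\tag{16}$$

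For the module attaining $s_{\min}$, (13) bounds the right side by $O(q+N^{-1/2})$. So $q$ is bounded away from zero. Chebyshev's inequality then gives $\Pr(q_m<q/2)=O(1/N)$. For any $m\in S$, the right side of (16) is now $O\big((1+s_mq/2)^{-1}+N^{-1/2}\big)$. Thus $\max_ms_m$ is bounded, and Lemma 2 applies.

The conditions $g_m=1$ and $h_m\ge1/2$ give, uniformly on $S$,

$$\kappa_m(1-\kappa_m)=1/\Lambda+o(1),\qquad\kappa_m\ge1/2-o(1).$$

Along a further subsequence, these $\kappa_m$ therefore converge uniformly to a single value $\kappa\ge1/2$. Boundedness of $s$ gives $\kappa<1$, and the lower bound on $q$ gives $\alpha\kappa<1$. Hence $\alpha<2$ and $1=\Psi(\kappa)\le\Psi(1/2)$. By (15), $\omega\ge\omega_c$.

**Part 2.** If $\omega>\omega_c$, there is a unique $\kappa_0\in(1/2,\bar\kappa)$ with $\Psi(\kappa_0)=1$. Set $s_m=e^v$ for all $m\in S$, and let $g(v)$ be the common value of $g_m$. By Lemma 2, $\kappa_m$ converges to the solution $\kappa(v)$ of

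$$e^v=\frac{\kappa}{(1-\kappa)(1-\alpha\kappa)},\qquad0<\kappa<\bar\kappa.$$

This solution is unique and smooth, with $\kappa'(v)>0$. Thus $g(v)\to\Psi(\kappa(v))$.

We also have $g(v)=|S|^{-1}\mathbb E\operatorname{tr}[(C^{-1}-C^{-2})C_*]$. The matrix $C^{-1}-C^{-2}$ has eigenvectors that do not depend on $v$, and nonzero eigenvalues $e^v\mu_i/(1+e^v\mu_i)^2$. So $g'$ and $g''$ are bounded uniformly in $N$ and $v$. It follows that $g$ and $g'$ converge locally uniformly. For large $N$ there is therefore a point $v_N$ with $g(v_N)=1$, such that $\kappa(v_N)\to\kappa_0$ and $g'(v_N)$ has a negative limit.

The point $\xi_N=(0,v_N\mathbf 1)$ is stationary for $F_\infty$. Its Hessian has the following blocks.

- The $v$-block is invariant under permutations of $S$. Its eigenvalue on $\mathbf 1$ is $-g'(v_N)$. Its diagonal entries tend to $2\kappa_0-1>0$, so taking the trace shows that its eigenvalue on $\mathbf 1^\perp$ has the same limit.
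- The $\phi$-block is diagonal, by sign symmetry of the columns. Its entries are $2\,\mathbb E[q_m/(1+s_mq_m)]=2q(1-\kappa_m)+o(1)$.
- The mixed block vanishes.

Hence $\nabla^2F_\infty(\xi_N)\succeq cI$ for a constant $c>0$ and all large $N$.

It remains to treat finite $T$. We have $0\preceq C^{-1/2}(\partial C/\partial v_m)C^{-1/2}\preceq I$. For $\|\phi\|\le1$, every partial derivative of order at most three of $(y-X\phi)^\top C^{-1}(y-X\phi)$ is therefore bounded by a constant times $(\|y\|+\|X\|_{\rm op})^2$. This bound has second moment $O(N^2)$.

There are $O(N)$ variables, and the tasks are independent. Thus

$$\|\nabla F(\xi_N)\|=O_{\mathbb P}(N^{3/2}T^{-1/2}),\qquad\|\nabla^2F(\xi_N)-\nabla^2F_\infty(\xi_N)\|=O_{\mathbb P}(N^2T^{-1/2}),$$

and $\nabla^2F$ has Lipschitz constant $O_{\mathbb P}(N^{5/2})$ on the unit ball around $\xi_N$.

Let $T\ge N^{10}$. With probability tending to one, $\nabla^2F\succeq(c/2)I$ on the ball of radius $N^{-3}$ around $\xi_N$, and $\|\nabla F(\xi_N)\|<cN^{-3}/4$. Then $F$ is larger everywhere on the boundary of this ball than at its center, so it has a local minimum inside. □
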